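# A short convergence proof for the modified block Newton iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lösche, Schwetlick and Timmermann proved that their Modified Block Newton Method (MBNM) converges locally and Q-quadratically to an invariant subspace of a real symmetric matrix, provided that the corresponding eigenvalues are disjoint from the rest of the spectrum. We give a short, self-contained proof under the same assumptions and with explicit constants. A single inequality for one column of the iterate yields both the nonsingularity of the Newton systems and the decrease of the angle. No convergence theorem for Newton's method and no Sylvester equation is needed. One further estimate recovers the known cubic rate.

*Keywords:* Symmetric eigenvalue problem; Invariant subspace; Block Newton method; Local convergence

## 1. Introduction

The subject of this note is the local convergence of the MBNM, introduced by Lösche, Schwetlick and Timmermann [8] for refining an approximate invariant subspace. Their motivation was path following, where such a subspace is updated many times and a good starting guess is usually at hand.

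Let $A\in\mathbb R^{n,n}$ be symmetric, and write

$$AU_l=U_l\Lambda_l\quad(l=1,2),\qquad [U_1|U_2]\ \text{orthogonal},\qquad \Lambda_1,\Lambda_2\ \text{diagonal},\tag{1}$$

where $U_2$ has $q$ columns, $1\le q<n$. The target is $\mathscr S=\operatorname{im}U_2$. The main result of [8], Theorem 3.5, says that if $\Lambda_1$ and $\Lambda_2$ have no common eigenvalue and the starting subspace is close enough to $\mathscr S$, then the method is well defined and the sines of the angles to $\mathscr S$ tend to zero Q-quadratically. The target eigenvalues may be multiple and may interlace with the others.

The proof in [8] has four stages. It bounds the inverse Jacobians of a family of nonlinear systems by means of a Sylvester equation, and then applies the local Newton theorem uniformly over this family. It converts the angle into a distance from an exact solution. Finally, it converts that distance back into an angle by estimating the Gram–Schmidt factor.

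A second approach is geometric. The correction used by the MBNM is the Newton correction on the Grassmann manifold studied by Edelman, Arias and Smith [4] and by Absil, Mahony and Sepulchre [1]. Convergence then rests on the theory of Newton's method on manifolds, and for symmetric matrices the rate is known to be cubic; see [1,2]. For the lowest eigenvalues, Fattebert [6] proved quadratic convergence of a related block Rayleigh quotient iteration.

The argument closest to ours is that of Fasi, Güttel, Liu and Liu [5, Section 4.1]. They analyze a sketched block Jacobi–Davidson method for the smallest eigenvalues of a positive definite matrix. They pass to a basis of graph form and estimate the transformed projected matrix. They then solve an auxiliary Sylvester equation to bound the correction, and use a second matrix identity to bound the new error. That identity is a sketched counterpart of (10) below, and their reduced gap is analogous to our $\delta$.

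We stay in the Ritz basis and treat one column at a time. The point is that the correction need not be estimated beforehand. Because it is orthogonal to the current subspace, its length is controlled by the old error and the new error, and the new error can be absorbed into the left-hand side of the estimate. Applied to the homogeneous system, the same inequality proves nonsingularity.

The individual ingredients are classical. Projecting a residual equation onto the unwanted eigenvectors and dividing by the gap is the device of Davis and Kahan [3]. Bounds for Ritz values of the form "residual times tangent" are studied by Knyazev and Zhu [7]. Identities like (10) underlie the relation between the Jacobi–Davidson correction and inverse iteration [9]. Our contribution is the shortened argument, not the order of convergence, and we prove everything that we use.

Section 2 recalls the method, and Section 3 contains the proof. Section 4 tests the key inequality on an example, and Section 5 gives some conclusions.

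## 2. The modified block Newton method

Norms are Euclidean or spectral, except for the Frobenius norm $\|\cdot\|_F$. We call $Z=[z_1,\dots,z_q]\in\mathbb R^{n,q}$ a *Ritz basis* if

$$Z^TZ=I_q,\qquad M:=Z^TAZ=\operatorname{diag}(\mu_1,\dots,\mu_q).$$

Every $q$-dimensional subspace has such a basis, and it does not matter below which one is chosen. Its residual is

$$R:=AZ-ZM=(I-ZZ^T)AZ,\qquad\text{so that}\qquad Z^TR=0,\quad \|R\|\le\|A\|.\tag{2}$$

The Newton correction $\Delta Z=[\Delta z_1,\dots,\Delta z_q]$ at $Z$ is defined by

$$\begin{bmatrix}A-\mu_iI&Z\\ Z^T&0\end{bmatrix}\begin{bmatrix}\Delta z_i\\-\Delta m_i\end{bmatrix}=\begin{bmatrix}(A-\mu_iI)z_i\\0\end{bmatrix},\qquad i=1,\dots,q.\tag{3}$$

**Algorithm (MBNM [8]).** Let $\bar Z^{(0)}\in\mathbb R^{n,q}$ have rank $q$. For $k=0,1,\dots$:

- **S1:** Compute a Ritz basis $Z^{(k)}$ of $\operatorname{im}\bar Z^{(k)}$ by Gram–Schmidt orthogonalization and the Rayleigh–Ritz procedure.
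- **S2:** Solve (3) with $Z=Z^{(k)}$ to obtain $\Delta Z^{(k)}$.
- **S3:** Set $\bar Z^{(k+1)}:=Z^{(k)}-\Delta Z^{(k)}$.

The method is *well defined* if all systems (3) that occur are nonsingular and all $\bar Z^{(k)}$ have rank $q$. As in the analysis of [8], all operations are exact.

## 3. Convergence analysis

We make the two assumptions of [8]:

- **(A1)** $A$ is real and symmetric, with the decomposition (1).
- **(A2)** The gap $\gamma:=\min\{|\lambda-\lambda'|:\lambda\in\sigma(\Lambda_1),\ \lambda'\in\sigma(\Lambda_2)\}$ is positive.

For $Z\in\mathbb R^{n,q}$ with orthonormal columns, the maximal angle $\varphi=\angle(\operatorname{im}Z,\mathscr S)\in[0,\pi/2]$ is given by $\sin\varphi=\|U_1^TZ\|$. Write $s=\sin\varphi$ and $c=\cos\varphi$. Since $C:=U_2^TZ$ is square,

$$s^2=\|I-C^TC\|=\|I-CC^T\|=\|(I-ZZ^T)U_2\|^2.\tag{4}$$

Together with Pythagoras' theorem, this gives the familiar inequalities

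$$\|U_1^Tv\|\le s\|v\|,\qquad \|U_2^Tv\|\ge c\|v\|\qquad\text{for } v\in\operatorname{im}Z,\tag{5}$$

$$\|U_2^Tv\|\le s\|v\|,\qquad \|U_1^Tv\|\ge c\|v\|\qquad\text{for } v\perp\operatorname{im}Z.\tag{6}$$

We first analyze a single step.

**Lemma 3.1.** *Assume (A1), (A2). Let $Z$ be a Ritz basis with angle $\varphi$ and residual norm $\rho:=\|R\|$, and suppose that*

$$\delta:=\gamma\cos\varphi-2\rho\sin\varphi>0.\tag{7}$$

*Then the systems (3) are nonsingular, $\bar Z:=Z-\Delta Z$ has rank $q$, and $\varphi_+:=\angle(\operatorname{im}\bar Z,\mathscr S)$ satisfies*

$$\sin\varphi_+\le\frac{\sqrt q\,\rho}{\delta}\sin^2\varphi.\tag{8}$$

**Proof.** By (7) we have $c>0$. Put $\eta:=\rho s/c$, so that $\gamma-2\eta=\delta/c>0$. Fix $i$ and write $z=z_i$, $\mu=\mu_i$.

The vector $r=(A-\mu I)z$ is a column of $R$, so $r\perp\operatorname{im}Z$. By (5) and (6),

$$c\,\operatorname{dist}(\mu,\sigma(\Lambda_2))\le\|(\Lambda_2-\mu I)U_2^Tz\|=\|U_2^Tr\|\le s\rho .$$

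Thus $\mu$ lies within $\eta$ of $\sigma(\Lambda_2)$, and therefore

$$\operatorname{dist}(\mu,\sigma(\Lambda_1))\ge\gamma-\eta.\tag{9}$$

Now let $x$ be either $0$ or $z$. Consider any vector $y=x-d$ with $d\perp\operatorname{im}Z$ and $(A-\mu I)y\in\operatorname{im}Z$. Since $Z^T(A-\mu I)x=0$ and $Z^T(A-\mu I)d=(AZ)^Td=R^Td$, we have

$$(A-\mu I)y=ZZ^T(A-\mu I)y=-ZR^Td.\tag{10}$$

Multiply by $U_1^T$, and use (9), (5) and (6) in turn:

$$(\gamma-\eta)\|U_1^Ty\|\le\|U_1^TZR^Td\|\le s\rho\|d\|\le\eta\|U_1^Td\|\le\eta\|U_1^Tx\|+\eta\|U_1^Ty\|.$$

Moving the last term to the left gives the key inequality

$$\|U_1^Ty\|\le\frac{\eta}{\gamma-2\eta}\,\|U_1^Tx\|=\frac{\rho s}{\delta}\,\|U_1^Tx\|.\tag{11}$$

We apply it twice. First, a solution of the homogeneous system belonging to (3) satisfies $(A-\mu I)d=Zm$ and $Z^Td=0$. Then (11) with $x=0$ gives $U_1^Td=0$. Hence $d=0$ by (6), and so $m=0$. This proves nonsingularity.

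Second, (3) says that $\Delta z_i\perp\operatorname{im}Z$ and $(A-\mu I)(z-\Delta z_i)=-Z\Delta m_i$. So (11) with $x=z$ bounds every column of $U_1^T\bar Z$ in norm by $\rho s^2/\delta$.

Finally, $Z^T\Delta Z=0$ implies $\|\bar Zv\|\ge\|Zv\|=\|v\|$ for all $v\in\mathbb R^q$. Thus $\bar Z$ has rank $q$, and

$$\sin\varphi_+=\max_{v\ne0}\frac{\|U_1^T\bar Zv\|}{\|\bar Zv\|}\le\|U_1^T\bar Z\|_F\le\frac{\sqrt q\,\rho s^2}{\delta}.\qquad\square$$

Induction now gives Theorem 3.5 of [8], with explicit constants. Let $\varphi_k:=\angle(\operatorname{im}Z^{(k)},\mathscr S)$, which is also the angle between $\operatorname{im}\bar Z^{(k)}$ and $\mathscr S$.

**Theorem 3.2.** *Assume (A1), (A2), and set*

$$\varepsilon:=\frac{\gamma}{6\sqrt q\,\|A\|},\qquad \bar Q:=\frac{2\sqrt q\,\|A\|}{\gamma}.$$

*Then $0<\varepsilon\le1/3$, and for every $\bar Z^{(0)}$ of rank $q$ with $\sin\varphi_0\le\varepsilon$:*

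*i) the MBNM is well defined, and $\sin\varphi_k\le\varepsilon$ for all $k$;*

*ii) $\lim_{k\to\infty}\sin\varphi_k=0$;*

*iii) $\sin\varphi_{k+1}\le\bar Q\sin^2\varphi_k$ for all $k$.*

**Proof.** The bounds on $\varepsilon$ follow from $0<\gamma\le2\|A\|$. Suppose that $Z^{(k)}$ is defined and that $s=\sin\varphi_k\le\varepsilon$. Then $c\ge5/6$, and $\rho s\le\|A\|\varepsilon\le\gamma/6$ by (2). Hence $\delta\ge\gamma/2$. By Lemma 3.1, the next iterate is defined and

$$\sin\varphi_{k+1}\le\frac{2\sqrt q\,\rho}{\gamma}s^2\le\bar Qs^2\le\frac s3 .$$

All three assertions follow by induction. $\square$

This completes the proof of the main theorem. It used only the crude bound $\rho\le\|A\|$. The standard estimate $\rho=O(\sin\varphi)$ gives the cubic rate.

**Corollary 3.3.** *Assume (A1), (A2), and let $L:=\lambda_{\max}(A)-\lambda_{\min}(A)$. If $\bar Z^{(0)}$ has rank $q$ and $\sin^2\varphi_0\le\gamma/(6\sqrt q\,L)$, then the MBNM is well defined and*

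$$\sin\varphi_{k+1}\le\frac{2\sqrt q\,L}{\gamma}\sin^3\varphi_k\le\frac13\sin\varphi_k\qquad\text{for all }k.$$

**Proof.** Let $\alpha:=(\lambda_{\max}(A)+\lambda_{\min}(A))/2$, so that $\|\Lambda_l-\alpha I\|\le L/2$. For any Ritz basis $Z$,

$$R=(I-ZZ^T)(A-\alpha I)Z=\sum_{l=1}^2(I-ZZ^T)U_l\,(\Lambda_l-\alpha I)\,U_l^TZ .$$

The first term contains the factor $U_1^TZ$, and the second contains $(I-ZZ^T)U_2$. Both factors have norm $s$ by (4), so $\rho\le Ls$.

If $s^2\le\gamma/(6\sqrt q\,L)$, then $\rho s\le\gamma/6$. Also $c\ge5/6$, because $\gamma\le L$. Hence $\delta\ge\gamma/2$ again, and (8) gives the assertion by induction. $\square$

**Remark 3.4.** The uniform boundedness of the inverses in (3), which [8] emphasizes in view of iterative solvers, also follows. The Ritz bases with $\sin\varphi\le\varepsilon$ form a compact set. On this set the matrices in (3) depend continuously on $Z$ and are nonsingular.

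## 4. An example

The key inequality can be attained. Take $n=2$, $q=1$, $A=\operatorname{diag}(\gamma,0)$, $U_1=(1,0)^T$ and $z=(s,c)^T$. Then

$$\mu=\gamma s^2,\qquad \rho=\gamma sc,\qquad \delta=\gamma c\cos2\varphi .$$

The matrix in (3) has determinant $-\gamma\cos2\varphi$. It is singular at $\varphi=\pi/4$, where $\delta=0$, so (7) cannot be weakened to $\delta\ge0$. For $\varphi<\pi/4$ one finds

$$z-\Delta z=\frac{1}{\cos2\varphi}\begin{bmatrix}-s^3\\c^3\end{bmatrix}.$$

Both sides of (11), with $x=z$, are then equal to $s^3/\cos2\varphi$. Moreover, $\tan\varphi_+=\tan^3\varphi$, the classical relation for Rayleigh quotient iteration in the plane. So the exponent 3 in Corollary 3.3 cannot be raised in general.

## 5. Conclusions

Under (A1) and (A2), the local convergence theory of the MBNM reduces to inequality (11).

1. The case $x=0$ makes the Newton systems nonsingular, and the case $x=z$ reduces the error in each column.
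2. Since the correction is orthogonal to the current basis, orthonormalization cannot increase this error.
3. The only separation used is the distance from each shift to $\sigma(\Lambda_1)$. Multiple, clustered and interlacing target eigenvalues therefore need no special treatment.
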